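# Survey data integration when it is not known which external sources are biased

Claude

*Autonomous unpublished manuscript*

## Abstract

Calibrating a probability sample to externally reported regression coefficients improves efficiency if the sources are unbiased, and can do unlimited harm otherwise. We ask what can be guaranteed when some sources are unbiased, we do not know which, and the others are arbitrarily biased. A closed-form estimator is shown to have smaller asymptotic mean squared error than the survey estimator, uniformly over all biases. It needs no majority of unbiased sources and no overlap between their missing patterns. If one of $L$ candidate calibrations is valid, and each would reduce the covariance matrix of $p$ coefficients by the same multiple of the identity, the estimator keeps a share $L^{-2/p}$ of that reduction. This share is optimal in the worst case, exactly as $p\to\infty$ and up to a logarithmic factor for fixed $p$. For general missing patterns we give a necessary and sufficient condition for a guaranteed gain. We also construct a uniformly valid confidence interval that is always shorter than the survey interval.

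## 1 Introduction

A probability sample can often be supplemented by coefficients that other studies have reported for reduced models. Chen and Chen (2000) and Chatterjee et al. (2016) showed how to use such reports. Wang, Kim and Kim (2021), building on the model calibration of Wu and Sitter (2001), extended the idea to complex surveys and to several sources with different missing patterns. Later work includes efficient and no-harm procedures (Berrett, 2024; Huang et al., 2025) and further calibration methods (Lu and Wang, 2026). These guarantees take the relation between each source and the surveyed population as known or correctly modeled. Wang, Kim and Kim note that coverage bias often breaks this requirement, and they leave integration from heterogeneous populations under survey sampling as an open problem.

The usual remedy is to select sources by a penalty or a pretest (Zhai and Han, 2022; Sheng et al., 2022; Gao and Yang, 2023). This works for large biases. For biases near the detection limit it can be worse than ignoring the sources, and consistent selection has unbounded scaled risk (Leeb and Pötscher, 2008). With one unverified source and a scalar parameter, some harm is unavoidable (Bickel, 1983; Armstrong, Kline and Sun, 2025), and valid intervals can gain little (Chen, Zhang and Ye, 2021). Stein shrinkage avoids harm in three or more dimensions (George, 1986; Green and Strawderman, 1991), but its gain vanishes as the biases grow. Guo et al. (2023) obtain valid inference when a majority of sources share the same parameter.

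The closest quantitative results are aggregation inequalities. With unit normal noise, mixing $L$ least squares fits costs at most $4\log L$ (Leung and Barron, 2006), and progressive mixing of $L$ fixed points costs $2\log L$ (Catoni, 2004). For one coefficient and two sources, both costs exceed the whole variance of the survey estimator.

This paper makes three contributions.

First, we show that one valid calibration in a known list is enough for a gain that is uniform over all biases of the other sources, provided each calibration in the list would help if it were valid. The cost of not knowing which one is valid is multiplicative. It is described by the Gaussian distortion–rate function of the oracle's variance reduction.

Second, the estimator is explicit and uses only summary statistics. It applies under any sampling design with a central limit theorem and a consistent variance estimator, and a variant yields uniformly shorter confidence intervals.

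Finally, we prove lower bounds over all estimators. They show that the distortion–rate law is sharp. For external samples of size comparable to the survey, they also determine the minimax gain up to a constant for every configuration of missing patterns.

Several tools are borrowed. The risk bound combines the identity of Stein (1981) with the change of variables in transport proofs of the logarithmic Sobolev inequality (Cordero-Erausquin, 2002). For a finite list of exact candidate values, its Bayes form follows from the inequality of Stam (1959). The lower bounds use the identity of Brown (1971), soft covering (Hayashi, 2006), and the fact that good codes behave like Gaussian signals (Merhav, Guo and Shamai, 2010). The idea of resolving an untrusted list with a trusted sample appears in Charikar, Steinhardt and Valiant (2017).

Section 2 gives the setup and Section 3 the estimator. Section 4 contains the guarantees, Section 5 the lower bounds, and Section 6 concluding remarks. Proofs are in the Appendix.

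## 2 Basic Setup

Let $\beta_N\in\mathbb R^p$ be the finite population regression coefficients of interest. Each of $J$ external sources observes some of the variables and fits its own working model. For example, one source may regress $y$ on $(z,x_1)$ and another on $(z,x_2)$. Let $\alpha_N$ stack the population values of all working model parameters.

A probability sample of size $n$ observes all variables and gives design-weighted estimators $\hat\beta$ and $\hat\alpha_1$. The sources report $\hat\alpha_2$. Write
$$\xi=n^{1/2}(\hat\beta-\beta_N),\qquad \zeta=n^{1/2}(\hat\alpha_1-\alpha_N),\qquad e=n^{1/2}(\hat\alpha_2-\alpha_N).$$
The discrepancy $D=\zeta-e$ is observed. We first work in the normal model
$$\begin{pmatrix}\xi\\ \zeta\end{pmatrix}\sim\mathcal N(0,\Sigma),\qquad \Sigma=\begin{pmatrix}\Sigma_{11}&\Sigma_{12}\\ \Sigma_{21}&\Sigma_{22}\end{pmatrix},\qquad e\text{ independent of }(\xi,\zeta),\tag{1}$$
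where $\Sigma$ is known and $\Sigma_{11}\succ0$. The law of $e$ is arbitrary, so the sources may be biased and dependent on each other. Section 4.2 removes exact normality and knowledge of $\Sigma$.

A *candidate* $\ell\in\{1,\dots,L\}$ consists of a matrix $A_\ell$ and a claimed mean squared error matrix $\Omega_\ell$. It is *valid* if
$$E\{(A_\ell e)(A_\ell e)^\top\}\preceq\Omega_\ell.\tag{2}$$
Usually $A_\ell$ selects the reports of one source or of a set of sources, and $\Omega_\ell$ is $n$ times their reported covariance matrix. It may also select part of a report, such as the slopes. Assume that $M_\ell=A_\ell\Sigma_{22}A_\ell^\top+\Omega_\ell$ is invertible, and put
$$U_\ell=\Sigma_{12}A_\ell^\top M_\ell^{-1}A_\ell D,\qquad G_\ell=\Sigma_{12}A_\ell^\top M_\ell^{-1}A_\ell\Sigma_{21}.$$

An oracle who knows that $\ell$ is valid uses $\hat\beta_\ell=\hat\beta-n^{-1/2}U_\ell$, whose scaled mean squared error matrix is at most $\Sigma_{11}-G_\ell$. This is the estimator of Chen and Chen (2000), with allowance for external sampling error. Under simple random sampling it is asymptotically equivalent to the calibration estimator of Wang, Kim and Kim (2021) with their pooled benchmark.

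The *gain* of an estimator $\tilde\beta$ is
$$\Delta(\tilde\beta)=\operatorname{tr}\Sigma_{11}-nE\|\tilde\beta-\beta_N\|^2 .$$
Other quadratic losses are covered by transforming $\beta_N$. The oracle guarantees $\operatorname{tr}G_\ell$. If any one source may be biased, a linear rule $\hat\beta-n^{-1/2}KD$ has bounded risk only for $K=0$. A guaranteed gain therefore requires a nonlinear rule.

## 3 Proposed Approach

Let $\Phi$ and $\phi$ be the standard normal distribution function and density. For a single coefficient, set
$$\nu=\Big(\sum_\ell G_\ell^{-1/2}\Big)^{-2},\qquad w_\ell=(\nu/G_\ell)^{1/2},\tag{3}$$
so that the $w_\ell$ sum to one. We propose
$$\tilde\beta=\hat\beta-\Big(\frac{\nu}{n}\Big)^{1/2}\,\Phi^{-1}\Big\{\sum_{\ell}w_\ell\,\Phi\big(G_\ell^{-1/2}U_\ell\big)\Big\}.\tag{4}$$
Here $\Phi(G_\ell^{-1/2}U_\ell)$ is the one-sided p-value comparing $\hat\beta$ with $\hat\beta_\ell$. The rule averages these p-values, as in Edgington (1972), converts the average to a normal score, and shrinks the score.

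For general $p$, the estimator is computed in three steps.

1. Choose weights $w_\ell\ge0$ summing to one, constants $\nu_1\ge\dots\ge\nu_p>0$, and $\epsilon\ge0$ such that every $P_\ell=G_\ell+\epsilon I$ is positive definite.

2. For $u=(u_1,\dots,u_L)$, let $X$ follow the mixture
$$f_u=\sum_\ell w_\ell\,\mathcal N(-P_\ell^{-1}u_\ell,\;P_\ell^{-1}),$$
and define $T_i(u)=\Phi^{-1}\{\Pr(X_i\le0\mid X_1=\dots=X_{i-1}=0)\}$ for $i=1,\dots,p$.

3. With $E_Z$ denoting the average over an artificial $Z\sim\mathcal N(0,I_p)$, set
$$\tilde\beta_i=\hat\beta_i-(\nu_i/n)^{1/2}\,E_Z\,T_i(U_1+\epsilon^{1/2}Z,\dots,U_L+\epsilon^{1/2}Z).\tag{5}$$

The vector $T$ is the Rosenblatt (1952) transform of the mixture at the origin, on the normal scale. Each conditional law is a univariate normal mixture, so $T$ has a closed form. The parameter $\epsilon$ is needed only when some $G_\ell$ is singular, as happens when a source says nothing about some coefficients. Corollary 1 below specifies all constants.

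## 4 Theoretical properties

### 4.1 Guaranteed gain

Let $1/\gamma_{\ell i}$ be the conditional variance of coordinate $i$ given the preceding coordinates under $\mathcal N(0,P_\ell^{-1})$. Then $\prod_i\gamma_{\ell i}=\det P_\ell$.

**Theorem 1.** *Assume (1). Let $\mathcal V$ be any set of valid candidates with $a=\sum_{\ell\in\mathcal V}w_\ell>0$. Whatever the other candidates report, the estimator (5) satisfies*
$$\Delta(\tilde\beta)\ \ge\ \min_{\ell\in\mathcal V}\sum_{i=1}^p\nu_i\Big(1+\log\frac{\gamma_{\ell i}}{\nu_i}\Big)-2\nu_1\log\frac1a-p\epsilon .\tag{6}$$

For $G\succ0$ with eigenvalues $\gamma_1\ge\dots\ge\gamma_p$, the distortion–rate function of $\mathcal N(0,G)$ is
$$\mathcal D_G(R)=\sum_i\min(\mu,\gamma_i),\quad\text{where }\mu\in(0,\gamma_1]\text{ solves }\ \tfrac12\sum_i\log^+(\gamma_i/\mu)=R;$$
see Cover and Thomas (2006, Chapter 10).

**Corollary 1.** *The constants in (5) can be chosen, without knowing which candidates are valid, to give each of the following.*

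*(a) If some candidate is valid and all $G_\ell\succ0$, then*
$$\Delta(\tilde\beta)\ge p\Big\{\sum_\ell(\det G_\ell)^{-1/2}\Big\}^{-2/p}.$$
*In particular, (4) has gain at least $\nu$.*

*(b) If a fraction at least $a$ of the candidates is valid and all $G_\ell\succeq G\succ0$, then $\Delta(\tilde\beta)\ge\mathcal D_G\{\log(1/a)\}$. For $G=\gamma I$ this equals $a^{2/p}\operatorname{tr}G$.*

*(c) If some candidate is valid and the $G_\ell$ are arbitrary, then for any chosen $s>0$,*
$$\Delta(\tilde\beta)\ \ge\ \Gamma(s)=-\frac2s\log\sum_\ell\det(I+sG_\ell)^{-1/2}.$$

The proofs are in Appendix A. Consider two sources with $G_1=G_2=\gamma I$, one of which may be arbitrarily biased. The estimator keeps at least 25% of the oracle gain for one coefficient, 70% for four, and 87% for ten.

The choice of candidates reflects what the analyst is willing to assume. If at least $k$ of $J$ sources are unbiased, single-source candidates give the share $(k/J)^{2/p}$ of a single-source gain, even when $k<J/2$. If at most $r$ independent sources are biased, the sets of $J-r$ sources give the share $\binom Jr^{-2/p}$ of the gain from using $J-r$ sources together.

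### 4.2 Complex survey samples

In practice the matrices are estimated, and their errors must not be multiplied by very large biases. We therefore add a screen. Take $\kappa_n\to\infty$ with $\kappa_n=o(n^{1/2})$, and let
$$\chi_\ell=\min\{1,\,(2-\|A_\ell D\|/\kappa_n)_+\}.$$
Replace $w_\ell$ by weights proportional to $\chi_\ell w_\ell$. If no $\chi_\ell$ equals one, report $\hat\beta$. In the scalar rule (4), also replace $\nu$ by $(\sum_\ell\chi_\ell G_\ell^{-1/2})^{-2}$.

We impose the following conditions along a sequence of finite populations and designs.

- **C1.** $(\xi,\zeta)\to\mathcal N(0,\Sigma)$ in distribution under the design, with $\Sigma_{11}\succ0$.
- **C2.** The reports are independent of the survey sample, and $e-b_N\to e^0$ in distribution for some nonrandom sequence $b_N$. For $\ell\in\mathcal V$, we have $A_\ell b_N=0$, and $e^0$ satisfies (2).
- **C3.** The estimators of $\Sigma$ and $\Omega_\ell$ have errors $o_p(\kappa_n^{-1})$. The value of $\epsilon$ is fixed, and the unscreened $w_\ell$ and $\nu_i$ converge in probability to constants as in Step 1.

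C1 is the usual design-based central limit theorem and allows informative sampling. C2 places no other restriction on the bias $b_N$, which may be bounded, slowly divergent, or of order $n^{1/2}$. Any consistent variance estimators satisfy C3 if $\kappa_n$ grows slowly enough.

**Theorem 2.** *Suppose that C1–C3 hold, and let $\Delta_0$ be the right side of (6). For every sequence $b_N$ and every $K>0$, the screened estimator satisfies*
$$\limsup E\min\{K,\ n\|\tilde\beta-\beta_N\|^2\}\le\operatorname{tr}\Sigma_{11}-\Delta_0 .$$
*For the screened version of (4), this holds with $\Delta_0=\nu$. If, in addition, $\ell$ is valid and $\|A_{\ell'}b_N\|/\kappa_n\to\infty$ for all $\ell'\ne\ell$, then that estimator equals $\hat\beta_\ell$ with probability tending to one.*

The proof is in Appendix B. The loss is truncated because C1 concerns only convergence in distribution. Since $b_N$ is arbitrary, the bound is uniform in the biases. The scalar rule thus matches the oracle when all other candidates are visibly biased, and it still improves on the survey when they are not.

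**Remark 1.** If no candidate is valid, the screen and Lemma A1 give $\tilde\beta-\hat\beta=O_p(\kappa_nn^{-1/2})$. Design consistency therefore needs no validity assumption.

### 4.3 Interval estimation

Let $p=1$ and $\sigma^2=\Sigma_{11}$, and take $\nu$ and $w_\ell$ from (3). For level $1-\tau$, put
$$z=\Phi^{-1}(1-\tau/2),\qquad c_0=\exp(-1/2)\{2\Phi(z/2)-1\},\qquad \eta=\min\{8c_0\phi(z),\,z/2,\,1\}.$$

**Theorem 3.** *Assume (1), and suppose that some candidate is valid. The interval*
$$\hat\beta-\eta\Big(\frac\nu n\Big)^{1/2}\Big\{\sum_\ell w_\ell\Phi(G_\ell^{-1/2}U_\ell)-\frac12\Big\}\ \pm\ n^{-1/2}\Big(z\sigma-\frac{c_0\eta\nu}{4\sigma}\Big)$$
*covers $\beta_N$ with probability at least $1-\tau$. Under C1–C3, its screened version has this coverage asymptotically, for every sequence $b_N$.*

The proof is in Appendix C. The interval is shorter than the survey interval for every sample. The reduction has the same order $\nu$ as the gain in Corollary 1, although we have not optimized its constant.

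## 5 Optimality

We now consider all estimators based on $(\hat\beta,\hat\alpha_1,\hat\alpha_2)$ in model (1), with $(\beta_N,\alpha_N)$ ranging over the column space of $\Sigma$. Given a class of admissible laws for $e$, let $\Delta^*$ be the supremum over estimators of the worst-case gain. Put $\Gamma=\sup_{s>0}\Gamma(s)$.

**Theorem 4.** *Let a law of $e$ be admissible when at least one candidate is valid.*

*(a) $\Delta^*>0$ if and only if $G_\ell\ne0$ for every $\ell$.*

*(b) Suppose that the candidates are the $J$ sources, that $\Omega_j\succ0$, and that $A_j\Sigma_{22}A_j^\top\preceq\lambda\Omega_j$ for all $j$. Then*
$$\Gamma\le\Delta^*\le C_p(1+\lambda)\,\Gamma,$$
*where $C_p$ depends only on $p$. For $p=1$ and positive $G_j$, also $\nu\le\Delta^*\le C_1(1+\lambda)\nu$.*

The proof is in Appendix D. Part (a) says that a gain can be guaranteed exactly when an oracle could guarantee one. In part (b), $\lambda$ bounds the ratio of external to internal effective sample sizes. The constant does not depend on the number of sources, their missing patterns, or the correlations among the working models.

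The least favorable errors in Theorem 4(b) are dependent and non-normal, which Theorem 1 permits. The next result shows that the law remains sharp for fixed biases and independent normal errors, including census reports with no sampling error. For an absolute constant $C$, define
$$\mathcal B_G(L)=\min\big\{\mathcal D_G(\log L)+10\|G\|\,p^{3/4},\ \ C\operatorname{tr}(G)\,L^{-2/p}\log(2L)\big\},$$
where $\|G\|$ is the largest eigenvalue.

**Theorem 5.** *Restrict the errors to $e_j=b_j+e_j^0$, where the $b_j$ are nonrandom and the $e_j^0\sim\mathcal N(0,\Omega_j)$ are independent.*

*(a) Suppose that at least $k$ of the $J$ biases vanish. Let $G_*=\operatorname{Var}\{E(\xi\mid\zeta-e^0)\}\succ0$ be the variance reduction from using all sources. Then $\Delta^*\le\mathcal B_{G_*}(\lfloor J/k\rfloor)$.*

*(b) Let $S_1,\dots,S_L$ be nonempty sets of sources, none containing another, and suppose that the biases vanish on at least one of them. For every $G\succ0$ and $\delta>0$, there is a configuration with $G_1=\dots=G_L=G$ and $\Delta^*\le\mathcal B_G(L)+\delta$.*

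The proof is in Appendix E. When the sources report the same coefficients without sampling error, $G_*=G_j$, so part (a) matches Corollary 1(b).

For the general case, suppose that at most $r<J$ sources are biased, and put $L=\binom Jr$. Let $\varrho$ be the infimum of $\Delta^*/(p\gamma)$ over configurations in which every set of $J-r$ sources has $G_\ell=\gamma I$. Corollary 1(b) and Theorem 5(b) give
$$L^{-2/p}\ \le\ \varrho\ \le\ \min\big\{L^{-2/p}+10p^{-1/4},\ \ CL^{-2/p}\log(2L)\big\}.$$
Hence $\varrho-L^{-2/p}\to0$ as $p\to\infty$, uniformly in $J$ and $r$.

## 6 Conclusion

External sources need not be verified one by one before they are used with a survey. It is enough that one calibration in a known list is valid and that each would help if it were. A closed-form rule then improves on the survey estimator for all biases, by an amount that is optimal in the senses of Section 5.

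Some questions remain open. We have not found the exact minimax constant for fixed $p$, and with normal errors and fixed biases our bounds differ by a logarithmic factor. Theorem 4(b) loses the factor $1+\lambda$ for very large sources. For vector parameters, Theorem 1 controls the total mean squared error, and a guarantee for each coefficient requires applying (4) to it separately. Finally, the design-based results are asymptotic, and we have not studied their accuracy in small samples.

# Appendix

## A Proof of Theorem 1 and Corollary 1

Write $c_\ell=P_\ell^{-1}u_\ell$. Let $\phi_{\ell i}$ be the density of the first $i$ coordinates of $\mathcal N(0,P_\ell^{-1})$.

**Lemma A1.** *Fix $K$ and an index $\ell$. Suppose that $w_\ell\ge1/K$ and that $P_1,\dots,P_L$ have eigenvalues in $[1/K,K]$. Then $\|T\|\le C(1+\|c_\ell\|)$. On the set where also $\|c_\ell\|\le K$, the map $T$ is Lipschitz in all the weights, centers and matrices. The constants do not depend on the other centers.*

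*Proof.* We have $\Phi(T_i)=m_i^-/(m_i^-+m_i^+)$, where
$$m_i^\pm=\sum_k w_k\int_0^\infty\phi_{ki}(c_{k1},\dots,c_{k,i-1},c_{ki}\pm x)\,dx .$$
Each integral is bounded and Lipschitz in $(c_k,P_k)$, uniformly over $c_k\in\mathbb R^p$. The term $k=\ell$ gives $m_i^\pm\ge\exp\{-C(1+\|c_\ell\|^2)\}$. The growth bound now follows from
$$|\Phi^{-1}(x)|^2\le-2\log\min(x,1-x).$$
When $\|c_\ell\|\le K$, both $m_i^\pm$ are bounded away from zero, which gives the Lipschitz property. ∎

*Proof of Theorem 1.* We may discard members of $\mathcal V$ with zero weight. First let $\epsilon=0$. We use only two facts.

- (i) $\xi\sim\mathcal N(0,\Sigma_{11})$, and the vectors $W_\ell=U_\ell-G_\ell\Sigma_{11}^{-1}\xi$, $\ell\le L$, are jointly independent of $\xi$.
- (ii) $E(U_\ell U_\ell^\top)\preceq G_\ell$ for $\ell\in\mathcal V$.

Fact (i) holds because, given $e$, the vectors $U_\ell$ and $\xi$ are jointly normal with cross-covariance $G_\ell$, whether or not $\ell$ is valid. Fact (ii) follows from (2). By (ii) and Lemma A1, $T=T(U)$ is square integrable.

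Put $t=\Sigma_{11}^{-1}\xi$. Then $f_U(x)=f_W(x+t)$. Given $W$, therefore, $\Phi(T_i)$ is the conditional distribution function of coordinate $i$ of $f_W$, evaluated at $t_i$ given $t_1,\dots,t_{i-1}$. Let $g_i$ be the density at the origin of the first $i$ coordinates of $f_U$, with $g_0=1$. Differentiation gives
$$\dot T_i:=\frac{\partial T_i}{\partial t_i}=\frac{g_i/g_{i-1}}{\phi(T_i)}>0 .$$
With $H_i=-2\log\{(2\pi)^{i/2}g_i\}$, this reads
$$T_i^2=2\log\dot T_i+H_i-H_{i-1}.\tag{A.1}$$

The log density of $t$ has gradient $-\xi$. The function $T_i$ is smooth, increasing in $t_i$, and of at most linear growth. Integration by parts thus gives $E(\xi_iT_i)=E\dot T_i$, and so
$$-\Delta(\tilde\beta)=\sum_iE(\nu_iT_i^2-2\nu_i^{1/2}\dot T_i).$$
For $x>0$ we have $2\nu_i\log x-2\nu_i^{1/2}x\le\nu_i(\log\nu_i-2)$. Using (A.1) and summing by parts, with $\nu_{p+1}=0$, we obtain
$$-\Delta(\tilde\beta)\le\sum_i\nu_i(\log\nu_i-2)+\sum_i(\nu_i-\nu_{i+1})\,EH_i .\tag{A.2}$$

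To bound $H_i$, keep only the components in $\mathcal V$ and apply Jensen's inequality:
$$H_i\le2\log\frac1a+\sum_{\ell\in\mathcal V}\frac{w_\ell}{a}\Big(Q_{\ell i}-\sum_{k\le i}\log\gamma_{\ell k}\Big).$$
Here $Q_{\ell i}$ is the squared Mahalanobis norm of the first $i$ coordinates of $G_\ell^{-1}U_\ell$, taken with the leading $i\times i$ block of $G_\ell^{-1}$ as covariance matrix. By (ii), $EQ_{\ell i}\le i$. Since $\nu_i\ge\nu_{i+1}$, substitution in (A.2) yields
$$-\Delta(\tilde\beta)\le2\nu_1\log\frac1a-\sum_{\ell\in\mathcal V}\frac{w_\ell}a\sum_i\nu_i\Big(1+\log\frac{\gamma_{\ell i}}{\nu_i}\Big).$$
This implies (6) for $\epsilon=0$.

For $\epsilon>0$, the variables $\xi+\epsilon^{1/2}Z$ and $U_\ell+\epsilon^{1/2}Z$ satisfy (i) and (ii), with $\Sigma_{11}+\epsilon I$ and $P_\ell$ in place of $\Sigma_{11}$ and $G_\ell$. Apply the case just proved. The trace of the covariance matrix has increased by $p\epsilon$, and averaging over $Z$ cannot increase the mean squared error. ∎

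*Proof of Corollary 1.* (a) Take $\epsilon=0$ and $w_\ell\propto(\det G_\ell)^{-1/2}$, and let every $\nu_i$ equal $\{\sum_\ell(\det G_\ell)^{-1/2}\}^{-2/p}$. Then $w_\ell^2\det G_\ell=\nu_1^p$. With $\mathcal V=\{\ell\}$, the logarithmic terms in (6) cancel, leaving $p\nu_1$.

(b) Rotate so that $G=\operatorname{diag}(\gamma_1,\dots,\gamma_p)$. Since $G_\ell^{-1}\preceq G^{-1}$ and conditioning reduces variance, $\gamma_{\ell i}\ge\gamma_i$. Take equal weights, $\epsilon=0$ and $\nu_i=\min(\mu,\gamma_i)$, where $\mu$ corresponds to $R=\log(1/a)$. Then $\sum_i\nu_i\log(\gamma_i/\nu_i)=2\nu_1\log(1/a)$, so (6) is at least $\sum_i\nu_i$.

(c) Take $\epsilon=\nu_i=1/s$ and $w_\ell\propto\det(I+sG_\ell)^{-1/2}$. With $\mathcal V=\{\ell\}$, the right side of (6) is $s^{-1}\{\log\det(I+sG_\ell)+2\log w_\ell\}=\Gamma(s)$. ∎

## B Proof of Theorem 2

Since $D+b_N=O_p(1)$ and $\kappa_n\to\infty$, each $\chi_\ell$ differs by $o_p(1)$ from a nonrandom number in $[0,1]$. It suffices to consider subsequences along which every $\chi_\ell$ converges in probability to a constant $\chi_\ell^*$. For $\ell\in\mathcal V$, we have $\chi_\ell=1$ with probability tending to one. The limiting screened weights $w^*$ therefore satisfy $w_\ell^*\ge w_\ell$ on $\mathcal V$.

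By C1, C2 and the Skorokhod representation, we may assume that $(\xi,\zeta,e-b_N)$ converges almost surely to $(\xi^0,\zeta^0,e^0)$, which satisfies (1). Let $Y_N$ be the scaled error of (5) in the normal model with errors $(\xi^0,\zeta^0,e^0+b_N)$, the true matrices, and the limiting weights and constants.

A candidate with $\chi_\ell=0$ does not enter the estimator. A candidate with $\chi_\ell>0$ has $\|A_\ell D\|\le2\kappa_n$. By C3, replacing the estimated matrices by the true ones moves its center by $o_p(1)$ for each fixed $Z$. Replacing $D$ by $\zeta^0-e^0-b_N$ then moves every center by $o_p(1)$.

Some valid candidate has a center of order $O_p(1)$ and a weight bounded away from zero. Lemma A1, whose growth bound also controls the average over $Z$, gives
$$n^{1/2}(\tilde\beta-\beta_N)-Y_N=o_p(1).$$
Theorem 1 gives $E\|Y_N\|^2\le\operatorname{tr}\Sigma_{11}-\Delta_0$ for every $N$. The truncated loss is bounded and Lipschitz, so the first claim follows.

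For (4), the screened constant converges to $\nu^*=(\sum_\ell\chi_\ell^*G_\ell^{-1/2})^{-2}\ge\nu$. A valid $\ell$ has $(w_\ell^*)^2G_\ell=\nu^*$, so (6) gives the gain $\nu^*$. Under the last assumption, $\chi_\ell=1$ and all other $\chi_{\ell'}=0$ with probability tending to one. Formula (4) then reduces to $\hat\beta_\ell$. ∎

## C Proof of Theorem 3

Rescale so that $\sigma=1$. Then $\rho_\ell=G_\ell^{1/2}\le1$ and $\nu\le L^{-2}$. Write $G_\ell^{-1/2}U_\ell=\rho_\ell\xi+V_\ell$, where $V=(V_\ell)$ is independent of $\xi$. A valid $\ell$ has $EV_\ell^2\le1-\rho_\ell^2$.

Given $V$, the scaled error of the center of the interval is $\xi-h(\xi)$, where
$$|h|\le\eta\nu^{1/2}/2,\qquad h'(x)=\eta\nu\sum_\ell\phi(\rho_\ell x+V_\ell)\in[0,\phi(0)].$$
Put $\delta=c_0\eta\nu/4$ and $z'=z-\delta$. Coverage occurs exactly when $\xi\in[x_-,x_+]$, where $x_\pm=\pm z'+h(x_\pm)$. This interval contains $[-z/2,z/2]$, because $\delta+|h|\le3\eta/4\le z/2$. Since $|\phi'|\le1/4$, Taylor's theorem gives
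$$\Phi(x_+)-\Phi(x_-)\ge2\Phi(z')-1+\phi(z')\{h(x_+)-h(x_-)\}-\eta^2\nu/16 .$$

For valid $\ell$,
$$E(\rho_\ell x+V_\ell)^2\le\{\rho_\ell|x|+(1-\rho_\ell^2)^{1/2}\}^2\le1+x^2 .$$
Jensen's inequality gives $E\phi(\rho_\ell x+V_\ell)\ge\exp(-1/2)\phi(x)$. Integrating $h'$ over $[-z/2,z/2]$, we obtain $E\{h(x_+)-h(x_-)\}\ge c_0\eta\nu$.

Also $2\Phi(z')-1\ge1-\tau-2\delta\phi(z')$. The coverage probability is therefore at least
$$1-\tau+\eta\nu\{c_0\phi(z)/2-\eta/16\}\ge1-\tau .$$

The same calculation applies to the limiting screened constants. It replaces $\nu$ by $\nu^*\le1$ and inserts $\chi_\ell^*$ in the sum defining $h'$, where $\nu^*\sum_\ell\chi_\ell^*\le1$. Because $h'\le\phi(0)<1$, the density of $\xi-h(\xi)$ is bounded uniformly in the biases. The coupling in Appendix B then gives the asymptotic claim. ∎

## D Proof of Theorem 4

Let $\mathcal I(X)$ be the trace of the Fisher information for location of a random vector $X$. The score of an independent sum is the conditional expectation of the score of either summand. Hence, if $X\sim\mathcal N(0,G)$ is independent of $\Theta$,
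$$E\|E(X\mid G^{-1}X+\Theta)\|^2=\mathcal I(G^{-1}X+\Theta)\le\mathcal I(\Theta).\tag{A.3}$$

**Lemma A2.** *If the law of $e$ is a mixture of admissible laws, then $\Delta^*\le E\|E(\xi\mid D)\|^2$. If, moreover, $e=e'-\Sigma_{21}\Theta$ with $\Theta$ independent of $e'$, then $\Delta^*\le\mathcal I(\Theta)$.*

*Proof.* Give $n^{1/2}(\beta_N,\alpha_N)$ the prior $\mathcal N(0,K\Sigma)$. The data are equivalent to $D$ and $Y=n^{1/2}(\hat\beta,\hat\alpha_1)$, and estimating $\beta_N$ is equivalent to predicting $\xi$.

As $K\to\infty$, the total variation distance between the law of $(\xi,D,Y)$ and the product of the laws of $(\xi,D)$ and $Y$ tends to zero. Approximating $\xi$ in mean square by bounded functions of $\xi$, we see that the Bayes risk tends to $E\|\xi-E(\xi\mid D)\|^2$. This proves the first claim.

For the second, $D$ is the sum of $\Sigma_{21}(\Sigma_{11}^{-1}\xi+\Theta)$ and a vector independent of $(\xi,\Theta)$. Apply (A.3). ∎

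*Proof of Theorem 4.* (a) If every $G_\ell\ne0$, then $\Gamma(s)>0$ for large $s$, and Corollary 1(c) applies. If some $G_\ell=0$, then $A_\ell\Sigma_{21}=0$. The choice $e=-\Sigma_{21}\Theta$ with $\Theta\sim\mathcal N(0,KI)$ is then admissible, so $\Delta^*\le p/K$ for every $K$.

(b) The lower bound is Corollary 1(c). For the upper bound, we may assume that every $G_j\ne0$. Put
$$B_j=A_j\Sigma_{21},\qquad \Psi_j=B_j^\top\Omega_j^{-1}B_j\preceq(1+\lambda)G_j .$$
Let $\psi_{j1}\ge\dots\ge\psi_{jp}$ be the eigenvalues of $\Psi_j$, and define $F_j(x)=\prod_i\min(1,x\psi_{ji}^{-1/2})$. A zero eigenvalue contributes the factor one.

Let $\Theta$ have a fixed density on the unit ball with finite Fisher information. Let $t_1,\dots,t_J$ be uniform on the ball of radius two, independently of each other and of $\Theta$. Set
$$R_j^2=(t_j-\Theta)^\top\Psi_j(t_j-\Theta).$$
Given $\Theta$, the vector $t_j-\Theta$ is uniform on a ball that contains the unit ball and lies in the ball of radius three. Comparison with boxes in the eigenbasis of $\Psi_j$ gives constants $0<c_1\le1\le c_2$, depending only on $p$, such that
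$$c_1F_j(x)\le\Pr(R_j\le x\mid\Theta)\le c_2F_j(x).$$

Choose $x_0$ with $\sum_jF_j(x_0)=1/(2c_2)$, and let $j^*$ minimize $R_j$. Conditional independence and a union bound give
$$\Pr(j^*=j)\ge c_1F_j(x_0)/2.\tag{A.4}$$

For $y\ge1$, consider the event $\{j^*=j,\ yx_0<R_j\le2yx_0\}$. Since $R_k\le3\psi_{k1}^{1/2}$, it is empty unless $yx_0<3\psi_{k1}^{1/2}$ for all $k$. In that case $F_k(yx_0)\ge yF_k(x_0)/3$ for all $k$. The probability of the event is therefore at most
$$c_2F_j(2yx_0)\exp\Big\{-c_1\sum_{k\ne j}F_k(yx_0)\Big\}\le c_2(2y)^pF_j(x_0)\exp\Big(1-\frac{c_1y}{6c_2}\Big).$$
Summing over $y=1,2,4,\dots$ and using (A.4), we obtain $E(R_j^2\mid j^*=j)\le c_3x_0^2$, where $c_3$ depends only on $p$.

Now set $e_j=B_j(t_j-\Theta)/(c_3^{1/2}x_0)$ for all $j$. Given $j^*=j$, we have $E(e_j^\top\Omega_j^{-1}e_j)\le1$, which implies (2). The law of $e$ is thus a mixture of admissible laws, and Lemma A2 gives
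$$\Delta^*\le c_3x_0^2\,\mathcal I(\Theta).$$

For $s=(1+\lambda)/x_0^2$,
$$\sum_j\det(I+sG_j)^{-1/2}\le\sum_j\det(I+\Psi_j/x_0^2)^{-1/2}\le\sum_jF_j(x_0)\le\tfrac12 .$$
Hence $\Gamma\ge2x_0^2\log2/(1+\lambda)$, which proves the upper bound.

Finally let $p=1$. The function $x\mapsto x/(x^2+s)^{1/2}$ is subadditive on $[0,\infty)$, so $\sum_j(1+sG_j)^{-1/2}\ge(1+s\nu)^{-1/2}$. Thus $\Gamma\le\nu$, while $\nu\le\Delta^*$ by Corollary 1(a). ∎

## E Proof of Theorem 5

**Lemma A3.** *For $G\succ0$ and every positive integer $L$, there is a vector $\Theta$ with at most $L$ values such that $\mathcal I(\Theta+G^{-1/2}Z)\le\mathcal B_G(L)$. Here $Z\sim\mathcal N(0,I)$ is independent of $\Theta$.*

*Proof.* By rotation and scaling, take $G=\operatorname{diag}(\gamma_i)$ with $\|G\|=1$.

*First bound.* Put $\eta=p^{-1/4}/2$ and $R=\log L-\eta p$. The slope of $\mathcal D_G$ is $-2\mu\ge-2$. If $R\le0$, a constant $\Theta$ suffices, since then $\operatorname{tr}G\le\mathcal D_G(\log L)+2\eta p$.

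Otherwise let $\nu_i=\min(\mu,\gamma_i)$ correspond to the rate $R$. Draw $L$ independent points from $\mathcal N\{0,\operatorname{diag}(\nu_i^{-1}-\gamma_i^{-1})\}$, and let $\Theta$ be uniform on them. For $v\in\{0,\eta\}$, let $f_v$ be the density of $\Theta$ plus $\mathcal N(0,G^{-1}-vI)$ noise. Its average over the random points is $\bar f_v=\mathcal N\{0,\operatorname{diag}(\nu_i^{-1}-v)\}$.

Let $\mathsf h$ denote differential entropy. Along the heat flow its derivative is $\mathcal I/2$, by de Bruijn's identity, and $\mathcal I$ is nonincreasing. Hence $\eta\,\mathcal I(f_0)/2\le\mathsf h(f_0)-\mathsf h(f_\eta)$. Also $E\mathsf h(f_v)=\mathsf h(\bar f_v)-E\operatorname{KL}(f_v\|\bar f_v)$. Therefore
$$E\,\mathcal I(f_0)\le\frac{\mathcal D_G(R)}{1-\eta}+\frac2\eta E\operatorname{KL}(f_\eta\|\bar f_\eta).\tag{A.5}$$

Let $\Lambda$ be the log likelihood ratio of the first component of $f_\eta$ against $\bar f_\eta$, evaluated at a draw from that component. Jensen's inequality over the other points gives
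$$E\operatorname{KL}(f_\eta\|\bar f_\eta)\le E\log\{1+\exp(\Lambda)/L\}\le\log2+E(\Lambda-\log L)_+ .$$
Moreover,
$$E\Lambda=\frac12\sum_i\log\frac{\nu_i^{-1}-\eta}{\gamma_i^{-1}-\eta}\le R+\eta p=\log L .$$
Each coordinate contributes independently to $\Lambda-E\Lambda$ half the difference of two squared standard normal variables. Those squares are nonnegatively correlated, so $\operatorname{Var}\Lambda\le p$. Substitution in (A.5) gives
$$E\,\mathcal I(f_0)\le\mathcal D_G(\log L)+4\eta p+4p^{1/2}/\eta=\mathcal D_G(\log L)+10p^{3/4}.$$
Some choice of the points attains this bound.

*Second bound.* By taking products with $m=\lfloor L^{1/p}\rfloor$ points per coordinate, it suffices to treat one dimension with unit noise. We need an $m$-point law whose convolution with $\phi$ has Fisher information at most $Cm^{-2}\log(2m)$.

Put $\omega=\max\{2\pi,(2\log m)^{1/2}\}$, $h=2\pi/\omega$ and $b=(m+1)h$. Let $u(x)=\{\min(x,b-x)\}_+$, and consider the unnormalized density
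$$f(x)=h\sum_{j\in\mathbb Z}u(jh)^2\phi(x-jh).$$
It has $m$ components and total mass at least $b^3/C$. Poisson summation gives
$$h\sum_j\phi(x-jh)\ge\tfrac12,\qquad \Big|h\sum_j\phi'(x-jh)\Big|\le C\omega\exp(-\omega^2/2).$$

The function $u$ is 1-Lipschitz. Where $u(x)$ exceeds a large constant $C'$, it follows that $f\ge u^2/4$ and $|f'|\le Cu+Cu^2\omega\exp(-\omega^2/2)$. This region contributes at most $Cb+Cb^3\omega^2\exp(-\omega^2)$ to $\int f'^2/f$.

Elsewhere, the Cauchy–Schwarz inequality gives
$$\frac{f'(x)^2}{f(x)}\le h\sum_{j=1}^m(C'+|x-jh|)^2(x-jh)^2\phi(x-jh),$$
and the right side integrates to at most $Cb$. After normalization, the Fisher information is at most
$$C\{b^{-2}+\omega^2\exp(-\omega^2)\}\le Cm^{-2}\log(2m).\qquad ∎$$

*Proof of Theorem 5.* (a) Take $\Theta$ from Lemma A3 with $G=G_*$ and $L=\lfloor J/k\rfloor$. Assign to each source $j$ a possible value $t_j$ of $\Theta$, using every value at least $k$ times. With $B_j$ the block of $\Sigma_{21}$ for source $j$, put $b_j=B_j(t_j-\Theta)$. At least $k$ biases then vanish.

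Let $U_*=E(\xi\mid\zeta-e^0)\sim\mathcal N(0,G_*)$. Then $E(\xi\mid D)=E(U_*\mid D)$ and $\operatorname{Cov}(\zeta-e^0,U_*)=\Sigma_{21}$. Thus $D$ is the sum of $\Sigma_{21}(G_*^{-1}U_*+\Theta)$ and a vector independent of $(U_*,\Theta)$. Lemma A2 and (A.3) give the claim.

(b) Let $\Sigma_{11}=G$ and all $\Omega_j=0$. Source $j$ reports one $p$-dimensional block for each $\ell$ with $j\in S_\ell$. The corresponding survey errors are
$$\zeta_{j\ell}=\xi/|S_\ell|+K(Z_{j\ell}-\bar Z_\ell),$$
where the $Z_{j\ell}$ are independent standard normal vectors and $\bar Z_\ell$ is their mean over $j\in S_\ell$. The sources in $S_\ell$ hold all blocks with index $\ell$, whose errors sum to $\xi$. They hold only a proper subset of the blocks with any other index. Hence $M_\ell$ is invertible and $G_\ell=G$.

Take $\Theta$ from Lemma A3, with values $t_1,\dots,t_L$. When $\Theta=t_\ell$, choose for each $\ell'\ne\ell$ a source $j\in S_{\ell'}\setminus S_\ell$, and give block $(j,\ell')$ the bias $G(t_{\ell'}-t_\ell)$. All other biases are zero, so every source in $S_\ell$ is unbiased.

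The blocks of $D$ with index $\ell'$ sum to $\xi+G(\Theta-t_{\ell'})$. Their deviations from their mean are normal with scale $K$, shifted by an amount that does not depend on $K$. As $K\to\infty$, these deviations become independent of $(\xi,\Theta)$ in total variation. As in Lemma A2,
$$E\|E(\xi\mid D)\|^2\to E\|E(\xi\mid G^{-1}\xi+\Theta)\|^2\le\mathcal B_G(L).$$
Taking $K$ large completes the proof. ∎
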